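# Exact minimax risk for regression with Hilbert-valued functional response

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a Hölder regression operator from a separable semi-metric space into an infinite-dimensional Hilbert space. The loss is quadratic, and the errors are constrained only through their total variance. For every given law of the design and every sample size, the minimax risk is attained by a linear smoother and equals a supremum of kriging errors. At a point, conditionally on the design and without a bound on the size of the operator, the optimal smoother is an explicit kernel estimate. For bounded operators and i.i.d. predictors, a spectral function determines the integrated risk up to a constant factor, which tends to one on totally bounded spaces. In the Lipschitz case we bound this function from both sides for every centered Gaussian predictor and every continuous seminorm on its support. For Brownian motion with the $L^s$ distance, the resulting rate is $(\log n)^{-1-\max(1,2/s)}$, although the small ball exponent does not depend on $s$.

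**AMS subject classifications:** Primary 62G08, 62C20; secondary 62R10.

**Keywords and phrases:** Functional data, minimax risk, linear smoothers, small ball probability, entropy, Hilbert numbers.

**Contents**

1. Introduction
2. Some minimax tools for functional variables
3. The minimax regression with functional response

A. Proof of technical results

References

## 1. Introduction

Predicting one curve from another is a basic task of functional data analysis, and kernel smoothing is the standard nonparametric tool (see [11]). Ferraty, Laksaci, Tadj and Vieu [10] treated a predictor in a semi-metric space and a response in a Banach space. Their bound on the uniform error of the kernel estimate involves the small ball probability of the predictor, an entropy, and the type of the response space. They observed that it also controls the error at a random predictor. Further upper bounds appear in [14] and [5]. Such bounds leave two questions open. Which estimate is the best possible? And do small balls and entropy measure the difficulty of the problem, or only the performance of kernel smoothing?

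For a real response, pointwise minimax rates were obtained in [16] and [4], and rates for the worst design under an entropy condition in [17]. Lipschitz maps between Hilbert spaces have been studied under the name of operator learning (see [1] and [2]). The closest work is that of Liu [15], who finds sharp rates for product measures with algebraically decaying covariance, the basis and the coordinate laws being known.

This paper answers both questions for quadratic loss and a response in an infinite-dimensional Hilbert space. Theorem 3.1 identifies the minimax risk over a Hölder class exactly, for any separable semi-metric space, any given law of the design and any $n$. A linear smoother attains it. At a point and conditionally on the design, this smoother is the estimate of [10] with an explicit kernel and bandwidth, provided that any bound on the size of the operator is large enough.

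At a random predictor the answer is different. For bounded operators, Theorem 3.4 expresses the risk through the spectra of the Hölder images of the predictor in Hilbert space. Theorem 3.6 evaluates this expression for Gaussian predictors. It covers every continuous seminorm in the Lipschitz case, and Hilbertian seminorms for smaller Hölder exponents. The rate is then governed by the Hilbert numbers of the Cameron–Martin embedding, when these decay polynomially. It can be polynomially faster in $\log n$ than the rate of any kernel estimate with nonnegative weights. To our knowledge the exact identity, the formula for arbitrary designs and the rates for non-Hilbertian seminorms are new. The Lipschitz rate for a Hilbert norm with algebraic eigenvalues lies in the setting of [15], and we claim no priority for it.

The lower bound adapts Pinsker's use of Gaussian priors [21]. Quadratic convexity is used as in [8], and a related variational formula for real responses, valid up to a constant, is in [19]. With a real response, nonlinear estimates can improve on the best linear one (see [23] and [7]). A functional response removes this gain, because it has room for arbitrarily many independent copies of a Gaussian prior.

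Three restrictions should be kept in mind. The lower bounds hold in every infinite-dimensional separable Banach space, but the upper bounds use the Hilbert structure. The covariance of the errors is unknown apart from a bound on its trace. The optimal smoother for the integrated risk depends on the law of the predictor, although Proposition 3.10 removes this dependence for regular Gaussian processes. We do not treat the supremum loss.

Section 2 collects the tools. Section 3 contains the model and the results, and the longer proofs are in the Appendix.

## 2. Some minimax tools for functional variables

Fix $\sigma>0$. The following quantity will describe the risk.

**Definition 1.** The kriging error of $z_0,\dots,z_n\in\ell_2$ is
$$v(z_0,\dots,z_n)=\min_{w\in\mathbb R^n}\Big\{\Big\|z_0-\sum_{i=1}^n w_iz_i\Big\|^2+\sigma^2|w|^2\Big\}.$$

**Remark 1.** Both $v$ and the minimizing $w$ are continuous functions of the inner products $\langle z_i,z_j\rangle$. If $z_i\in\mathbb R^k$, and $g\in\mathbb R^k$ and $\zeta_i\in\mathbb R$ are independent standard Gaussian variables, then $v$ is the conditional variance of $\langle g,z_0\rangle$ given $(\langle g,z_i\rangle+\sigma\zeta_i)_{1\le i\le n}$. Moreover, the inequality $\|a\|^2\ge2\langle y,a\rangle-\|y\|^2$, followed by minimization in $w$, gives
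$$v(z_0,\dots,z_n)\ge 2\langle y,z_0\rangle-\|y\|^2-\sigma^{-2}\sum_{i=1}^n\langle y,z_i\rangle^2,\qquad y\in\ell_2. \tag{2.1}$$

We need a form of Fan's minimax theorem [9] that allows infinite values. It is proved in the Appendix.

**Lemma 2.1.** *Let $\mathcal G$ be a family of convex lower semicontinuous functions from a Hilbert space into $[0,\infty]$, stable under finite convex combinations with positive coefficients. Suppose that $f(w)\ge c\|w\|^2$ for some $c>0$, all $f\in\mathcal G$ and all $w$. Then some $w^*$ satisfies*
$$\sup_{f\in\mathcal G}f(w^*)=\sup_{f\in\mathcal G}\inf_w f(w).$$

We also use three classical theorems.

* **Dvoretzky.** If $\mathcal B$ is an infinite-dimensional Banach space, $D\ge1$ and $0<\eta<1$, there is a linear map $J:\mathbb R^D\to\mathcal B$ with $(1-\eta)|z|\le\|Jz\|\le|z|$.
* **Anderson.** A centered Gaussian vector $Z$ in a separable Banach space satisfies $\Pr(\|Z-a\|<t)\le\Pr(\|Z\|<t)$ for all $a$ and $t$.
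* **Kirszbraun.** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

## 3. The minimax regression with functional response

### 3.1. The doubly functional setting

Let $(\mathcal F,d)$ be a separable semi-metric space, with a $\sigma$-field containing the balls. Let $\mathcal B$ be a real separable Banach space of infinite dimension. The *design* $(X_0,X_1,\dots,X_n)$ has a given law on $\mathcal F^{n+1}$. Conditionally on it, $Y_1,\dots,Y_n$ are independent and $Y_i$ has law $Q(X_i,\cdot)$, where $Q$ is an unknown Markov kernel. We write
$$m(x)=\int y\,Q(x,dy),\qquad \varepsilon_i=Y_i-m(X_i).$$

An estimate $\widehat m(X_0)$ is any measurable function of the design and the responses. It is a *linear smoother* if it equals $\sum_{i=1}^n w_iY_i$ with real weights depending only on the design. A deterministic $X_0$ gives the pointwise risk, and an independent copy of the predictor gives the integrated risk. Fixed and dependent designs are allowed.

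### 3.2. The hypotheses

Fix $0<b\le1$, $0<L<\infty$ and $0<M\le\infty$. The model is defined by:

(H1) $\|m(x)-m(x')\|\le L\,d^b(x,x')$ and $\|m(x)\|\le M$ for all $x,x'\in\mathcal F$;

(H2) $\int\|y-m(x)\|^2Q(x,dy)\le\sigma^2$ for all $x\in\mathcal F$.

The minimax risk is
$$R_n=\inf_{\widehat m}\ \sup_{Q}\ E\|\widehat m(X_0)-m(X_0)\|^2,$$
where $Q$ ranges over the kernels satisfying (H1) and (H2). We denote by $\mathcal M$ the set of $\ell_2$-valued maps satisfying (H1).

Some results use one or both of the following conditions on the design:

(H3) $X_0,\dots,X_n$ are independent with common law $P$, and $M<\infty$;

(H4) $\mathcal F$ is a separable Banach space, $P$ is a centered Gaussian measure with support $\mathcal F$, and $d(x,x')=\nu(x-x')$ for a nonzero continuous seminorm $\nu$.

### 3.3. The exact minimax risk

**Theorem 3.1.** *Under (H1) and (H2), for every $n\ge1$ and every law of the design,*
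$$R_n\ \ge\ V_n:=\sup_{m\in\mathcal M}E\,v\big(m(X_0),\dots,m(X_n)\big). \tag{3.1}$$
*If $\mathcal B$ is a Hilbert space, then $R_n=V_n$, and a linear smoother attains this risk.*

*Proof.* Inequality (3.1) is Lemma 3.2 below. For the converse, take $\mathcal B=\ell_2$ and assume $V_n<\infty$. On the Hilbert space of square integrable $\mathbb R^n$-valued functions $w$ of the design, set
$$f_m(w)=E\Big\|m(X_0)-\sum_{i=1}^nw_im(X_i)\Big\|^2+\sigma^2E|w|^2,\qquad m\in\mathcal M.$$
These functions are convex, and they are lower semicontinuous by Fatou's lemma. Pointwise minimization gives $\inf_wf_m(w)=Ev$. The minimizer is square integrable because $\sigma^2|w|^2\le v$.

If $m_1,\dots,m_k\in\mathcal M$ and the positive numbers $a_j$ sum to one, then
$$m=\big(\sqrt{a_1}\,m_1,\dots,\sqrt{a_k}\,m_k\big)$$
belongs to $\mathcal M$, once $\ell_2^{\oplus k}$ is identified with $\ell_2$. It satisfies $f_m=\sum a_jf_{m_j}$. Lemma 2.1 therefore provides $w^*$ with $f_m(w^*)\le V_n$ for all $m\in\mathcal M$. The errors are conditionally centered and independent, so the risk of $\sum w_i^*Y_i$ is at most $f_m(w^*)$. $\square$

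**Lemma 3.2.** *Every estimate has maximal risk at least $V_n$. This remains true when the errors are restricted to be i.i.d., Gaussian and independent of the design.*

In particular, when $M<\infty$, the lower bound uses only laws that satisfy a moment condition of the form assumed in [10]. **From now on $\mathcal B$ is a Hilbert space**, identified with $\ell_2$. By Theorem 3.1, the lower bounds on $R_n$ given below remain valid for every $\mathcal B$.

**Corollary 3.3.** *Let the design be deterministic, with $X_0=x$ and $d(x,X_i)>0$ for some $i$. Put $K(u)=(1-u^b)_+$ and $K_i=K(h^{-1}d(x,X_i))$, where $h$ is the unique solution of*
$$L^2h^{2b}\sum_{i=1}^nK_i(1-K_i)=\sigma^2. \tag{3.2}$$
*If $M\ge Lh^b$, then the kernel estimate $\widehat m(x)=\sum K_iY_i/\sum K_i$ is minimax among all estimates, and*
$$R_n=\sigma^2\Big/\sum_{i=1}^nK_i .$$

*Proof.* Write $\tau=Lh^b$ and $\delta_i=Ld^b(x,X_i)$. The left side of (3.2) is $\sum\delta_i(\tau-\delta_i)_+$, so $h$ exists and is unique.

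With $s=\sum K_i$ we have $\sum K_i^2=s-\sigma^2/\tau^2$. The norm of the bias is at most $\sum K_i\delta_i/s=\sigma^2/(\tau s)$. Hence the risk is at most
$$\frac{\sigma^4}{\tau^2s^2}+\frac{\sigma^2(s-\sigma^2/\tau^2)}{s^2}=\frac{\sigma^2}{s}.$$
For a unit vector $e$, the map $(\tau-Ld^b(x,\cdot))_+e$ belongs to $\mathcal M$. Its kriging error is $\tau^2\sigma^2/(\sigma^2+\tau^2\sum K_i^2)=\sigma^2/s$. Apply (3.1). $\square$

**Remark 2.** Weights of this form are known to be optimal among linear estimates of a real function (see [24]). The corollary shows that no nonlinear estimate does better when the response is functional. It applies conditionally to any random design, without a small ball or entropy assumption.

### 3.4. The integrated risk

Let $X$ have law $P$. For $m\in L^2(P;\ell_2)$, let $\mu_1(m)\ge\mu_2(m)\ge\cdots$ be the eigenvalues of $\Sigma_m=E[m(X)\otimes m(X)]$. The nonzero ones are also the nonzero eigenvalues of the operator $C_m$ on $L^2(P)$ with kernel $\langle m(x),m(x')\rangle$. Define
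$$\Lambda_m(t)=\sum_j\frac{t\,\mu_j(m)}{t+\mu_j(m)},\qquad \Lambda(t)=\sup_{m\in\mathcal M}\Lambda_m(t),\qquad t>0.$$
The function $\Lambda$ is nondecreasing, and $\Lambda(ct)\le c\Lambda(t)$ for $c\ge1$.

Let $e_k^2(m)=\sum_{j>k}\mu_j(m)$. This is the least mean squared distance from $m(X)$ to a subspace of dimension at most $k$. We have
$$\Lambda_m(t)\le\sum_j\min(\mu_j(m),t)=\min_{k\ge0}\{e_k^2(m)+kt\}\le2\Lambda_m(t). \tag{3.3}$$

**Theorem 3.4.** *Under (H1)–(H3), for every $P$ and every $n\ge1$,*
$$\Lambda\Big(\frac{\sigma^2}{n}\Big)\le R_n\le\Lambda\Big(\frac{\sigma^2+M^2}{n}\Big)\le\Big(1+\frac{M^2}{\sigma^2}\Big)\Lambda\Big(\frac{\sigma^2}{n}\Big). \tag{3.4}$$
*If $(\mathcal F,d)$ is totally bounded, then $R_n/\Lambda(\sigma^2/n)\to1$.*

*Proof.* Use (2.1) with $z_i=m(X_i)$ and $y=(I+n\sigma^{-2}\Sigma_m)^{-1}m(X_0)$. Since $y$ is independent of $X_1,\dots,X_n$, taking expectations gives
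$$Ev\ge\operatorname{tr}\big[\Sigma_m(I+n\sigma^{-2}\Sigma_m)^{-1}\big]=\Lambda_m(\sigma^2/n).$$
This is the learning curve bound of [18]. With Theorem 3.1 it proves the lower bound.

For $T\in L^2(P\otimes P)$ write $Tm(x)=\int T(x,x')m(x')P(dx')$ and
$$g_m(T)=\int\|m-Tm\|^2dP+t\|T\|^2=\operatorname{tr}\big[(I-T)C_m(I-T)^*\big]+t\operatorname{tr}(TT^*).$$
Completing the square shows that $g_m$ has minimum $\Lambda_m(t)$, reached at $T=C_m(C_m+t)^{-1}$. As before, Lemma 2.1 gives a single kernel $T$ such that
$$\int\|m-Tm\|^2dP+t\|T\|^2\le\Lambda(t)\quad\text{for all }m\in\mathcal M. \tag{3.5}$$
The estimate
$$\widehat m(x)=\frac1n\sum_{i=1}^nT(x,X_i)Y_i \tag{3.6}$$
has mean $Tm$ and integrated variance at most $(\sigma^2+M^2)\|T\|^2/n$. Taking $t=(\sigma^2+M^2)/n$ proves (3.4).

Suppose now that $\mathcal F$ is totally bounded, and partition it into finitely many measurable cells of diameter at most $\delta$. From the first $n_1=\lceil\sqrt n\rceil$ observations, let $\widetilde m$ be the average of the responses on each cell, and zero on an empty cell. On a cell, the error is at most $L\delta^b$ plus the norm of the averaged errors, or at most $M$ if the cell is empty. Hence
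$$E\operatorname*{ess\,sup}\|\widetilde m-m\|^2\le2L^2\delta^{2b}+o(1)$$
uniformly over the model. Letting $\delta\to0$ slowly, we bound this quantity by some $\eta_n\to0$. The estimate
$$T\widetilde m+\frac1{n-n_1}\sum_{i>n_1}T(\cdot,X_i)\big(Y_i-\widetilde m(X_i)\big)$$
has conditional mean $Tm$ given $\widetilde m$. Its integrated variance is at most $t\|T\|^2$ with $t=(\sigma^2+\eta_n)/(n-n_1)$. Choosing $T$ in (3.5) for this $t$ gives $R_n\le(1+o(1))\Lambda(\sigma^2/n)$. $\square$

**Remark 3.** Let $P$ be uniform on $\mathbb R/\mathbb Z$ and $b=1$. With $\omega\in2\pi\mathbb Z$, choose $W$ so that $t\sum|\omega|(W-|\omega|)_+=L^2$. The Fourier multiplier $T=(1-|\omega|/W)_+$ gives $g_m(T)\le t\sum(1-|\omega|/W)_+$ on $\mathcal M$. For small $t$, the map $(\sqrt{\mu_\omega}e^{i\omega x})_{\omega\ne0}$ with $\mu_\omega=t(W/|\omega|-1)_+$ lies in $\mathcal M$, and its $\Lambda_m(t)$ is the same sum without the term $\omega=0$. Thus
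$$R_n\sim3^{1/3}\big(L\sigma^2/(2\pi n)\big)^{2/3}.$$
With a functional response, the Lipschitz class therefore has the same constant that Pinsker [21] found for the Sobolev ball.

We can now compare $R_n$ with the two features of the predictor used in [10]. Put $\phi(h)=\sup_x\Pr(d(X,x)\le h)$. Let $\psi_S(h)$ be the logarithm of the least number of open balls of radius $h$ covering $S$.

**Corollary 3.5.** *Assume (H1)–(H3). If $h>0$, $P(S)\ge1/2$ and $\psi_S(h)<\infty$, then*
$$c\min\Big\{1,\Big(\frac{h}{1+\psi_S(h)}\Big)^{2b},\frac1{n\phi(4h)}\Big\}\le R_n\le C\Big\{h^{2b}+\frac{e^{\psi_S(h)}}n+P(S^c)\Big\},$$
*where $c,C>0$ depend only on $b,L,M,\sigma$.*

The proof is in the Appendix. The division of $h$ by the entropy cannot be avoided in general, as Remark 4 will show.

### 3.5. Rates for Gaussian predictors

Assume (H4), and let $\mathcal H$ be the Cameron–Martin space of $P$. Let $\mathcal Q$ be the set of Hilbertian seminorms $q$ on $\mathcal H$ with $q\le\nu$. For orthonormal vectors $h_1,\dots,h_k$ of $\mathcal H$, with associated standard Gaussian coordinates $\xi_j$ of $X$, Jensen's inequality gives
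$$\sum_{j\le k} q^2(h_j)=Eq^2\Big(\sum_{j\le k}\xi_jh_j\Big)\le E\nu^2(X)<\infty.$$
So $q^2$ is diagonal in an orthonormal basis of $\mathcal H$. Write $\lambda_1(q)\ge\lambda_2(q)\ge\cdots$ for its nonzero eigenvalues, completed by zeros if necessary. For $u>0$ define
$$G_u(t)=\log(1+t)+t\min\{u,\log(1+1/t)\},\qquad G_u(0)=0,$$
$$\rho(u)=\sup\Big\{r>0:\ \sup_{q\in\mathcal Q}\sum_jG_u\big(\lambda_j(q)/r\big)>u\Big\}.$$
The function $G_u$ is increasing, and $\log(1+t)\le G_u(t)\le(1+u)t$. By the Hahn–Banach theorem $\mathcal Q$ contains a nonzero element. Hence, for some $c>0$,
$$c\,e^{-u}\le\rho(u)\le(1+1/u)\,E\nu^2(X). \tag{3.7}$$

**Theorem 3.6.** *Assume (H1)–(H4), and suppose that $b=1$ or that $\nu$ is Hilbertian. There are $c,C>0$, not depending on $n$, such that for $n\ge2$*
$$c\,\rho^b(8\log n)\le R_n\le C\,\rho^b\big(\tfrac13\log n\big).$$
*The lower bound holds for all $b\le 1$ and all $\nu$.*

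The proof rests on two lemmas, both under (H4).

**Lemma 3.7.** *If $m:\mathcal F\to\ell_2$ is 1-Lipschitz for $d$ and $k=\lfloor e^{2u}\rfloor$, then $e_k^2(m)\le\rho(u)$.*

**Lemma 3.8.** *If $0<r<\rho(u)$, there is a map $m:\mathcal F\to\ell_2$ such that*
$$\|m(x)\|=1,\qquad\|m(x)-m(x')\|^2\le\min\{2,d^2(x,x')/r\},\qquad\sum_{j:\ \mu_j(m)\le e^{-u/8}}\mu_j(m)\ge\frac1{20}.$$

Lemma 3.7 uses Hermite expansions, as do [1] and [15]. Here, however, the basis depends on the unknown $m$. Theorem 3.4 is what converts these separate approximations into one estimate, and this is why arbitrary seminorms can be handled.

*Proof of Theorem 3.6.* Take $u=8\log n$, $r=\rho(u)/2$ and $m$ from Lemma 3.8. Since $\min(2,s)\le2s^b$, the map $\tau m$ lies in $\mathcal M$ for $\tau^2=\min(M^2,L^2r^b/2)$. Keeping only the eigenvalues $\mu_j(m)\le1/n$, we get
$$R_n\ge\Lambda_{\tau m}(\sigma^2/n)\ge\frac{\tau^2}{20}\,\frac{\sigma^2}{\sigma^2+\tau^2}.$$
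By (3.7), $r$ is bounded, and the lower bound follows.

Next take $u=\frac13\log n$ and $k=\lfloor n^{2/3}\rfloor$. If $b=1$, Lemma 3.7 gives $e_k^2(m)\le L^2\rho(u)$ on $\mathcal M$.

If $\nu$ is Hilbertian, put $\delta=\rho^{1/2}(u)$. The restriction of $m\in\mathcal M$ to a maximal $\delta$-separated set is $L\delta^{b-1}$-Lipschitz. Its Kirszbraun extension is uniformly within $2L\delta^b$ of $m$. Lemma 3.7 applied to this extension gives $e_k(m)\le3L\delta^b$.

In both cases (3.3) and (3.4) yield $R_n\le C(\rho^b(u)+n^{-1/3})$. The last term is absorbed by means of (3.7). $\square$

Put $\lambda_j^*=\sup_{q\in\mathcal Q}\lambda_j(q)$. These are the squared Hilbert numbers of the embedding of $\mathcal H$ in $(\mathcal F,\nu)$ (see [20]).

**Corollary 3.9.** *(i) Under the assumptions of Theorem 3.6, if $\lambda_j^*\asymp j^{-a}$ with $a>1$, then $R_n\asymp(\log n)^{-ab}$.*

*(ii) Assume (H1)–(H3) with $b=1$. Let $P$ be Wiener measure on the continuous functions on $[0,1]$ that vanish at $0$, and let $\nu$ be the $L^s$ norm, $1\le s\le\infty$. Then*
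$$R_n\asymp(\log n)^{-1-\max(1,2/s)}.$$

**Remark 4.** In (ii), $\log(1/\phi(h))\asymp h^{-2}$ for every $s$ (see [13]). The small ball exponent therefore does not determine the integrated risk. Also, for each $h$ there is a set $S$ with $P(S)\ge1/2$ and $\psi_S(h)=O(h^{-2})$ (see [25]). With $h$ a small multiple of $(\log n)^{-1/2}$, the lower bound of Corollary 3.5 is at least of order $(\log n)^{-3}$. It is thus attained for $s=1$.

**Remark 5.** For $s\ge2$, local averaging misses the rate in (ii) by a factor of order at least $\log n$. Take zero errors and a map with
$$\langle m(x),m(x')\rangle=r\exp\big(-\|x-x'\|_2^2/(2r)\big),\qquad r=c/\log n.$$
It is 1-Lipschitz, so a fixed multiple of it lies in $\mathcal M$. For small $c$, the small ball estimate gives $\min_i\|X_0-X_i\|_2^2\ge r$ with probability at least $1/2$. On this event, taking the inner product with $m(X_0)$ shows that every convex combination of $0,m(X_1),\dots,m(X_n)$ is at distance at least $(1-e^{-1/2})\sqrt r$ from $m(X_0)$. This applies to every nonnegative kernel and every bandwidth rule.

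The last result shows that the Gaussian law need not be known.

**Proposition 3.10.** *Assume (H1)–(H4). Suppose that we are given $\kappa>0$ and continuous linear maps $\Pi_k:\mathcal F\to\mathcal F$ of rank at most $k$ with $E\nu^2(X-\Pi_kX)=O(k^{-\kappa})$. Put $n'=\lceil n^{\min(\kappa b,1)/8}\rceil$. There is an estimate that uses no other knowledge of $P$ and has maximal risk $O(R_{n'})$. In the situations of Corollary 3.9 this is $O(R_n)$.*

For processes with Hölder paths and an $L^s$ distance, $\Pi_k$ can be linear interpolation on a regular grid.

## Appendix A: Proof of technical results

Below, $C$ denotes a finite constant that does not depend on $n$ or on $Q$.

**Proof of Lemma 2.1.** Let $V=\sup_f\inf_wf(w)$, which we may assume finite. The sets $\{f\le V+\epsilon\}$, for $f\in\mathcal G$ and $\epsilon>0$, are closed, convex and bounded, hence weakly compact. It suffices to prove that they have the finite intersection property.

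Suppose that no $w$ satisfies $f_j(w)\le V+\epsilon$ for all $j\le k$. The set
$$U=\{y\in\mathbb R^k:\ \exists w,\ \forall j,\ f_j(w)\le y_j\}$$
is convex and upward closed. It is nonempty, since the average of the $f_j$ has a finite infimum, and it omits $(V+\epsilon,\dots,V+\epsilon)$. Separation gives a probability vector $a$ with $\langle a,y\rangle\ge V+\epsilon$ on $U$.

For $0<\delta<1$, the function $f=\sum_j((1-\delta)a_j+\delta/k)f_j$ belongs to $\mathcal G$. Wherever it is finite, $(f_j(w))_j\in U$. So $\inf f\ge(1-\delta)(V+\epsilon)$, which exceeds $V$ for small $\delta$. This is a contradiction. $\square$

**Proof of Lemma 3.2.** Fix $m\in\mathcal M$ and write $v=v(m(X_0),\dots,m(X_n))$. Coordinate projections preserve $\mathcal M$. By Remark 1 and Fatou's lemma, we may assume that $m$ takes values in $\mathbb R^k$.

Fix $0<\eta<1$, and let $J:\mathbb R^D\to\mathcal B$ be given by Dvoretzky's theorem. Let $\Gamma$ be a $D\times k$ matrix with independent $N(0,1/D)$ entries. Let $\zeta,\zeta_1,\dots,\zeta_n$ have law $N(0,I_D/D)$. All these variables are independent of each other and of the design. Set
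$$m_\Gamma=(1-\eta)J\Gamma m,\qquad Y_i=m_\Gamma(X_i)+(1-\eta)\sigma J\zeta_i.$$
The errors satisfy (H2). On the event $\Omega_D=\{(1-\eta)\|\Gamma\|_{\rm op}\le1\}$, the map $m_\Gamma$ satisfies (H1). Since $k$ is fixed, $\Gamma^\top\Gamma\to I_k$ in probability as $D\to\infty$, so $\Pr(\Omega_D)\to1$.

The responses carry the same information as the vectors $\Gamma m(X_i)+\sigma\zeta_i$. Their $D$ coordinates are independent copies of the Gaussian experiment of Remark 1, scaled by $D^{-1/2}$. Given the design and the responses, $m_\Gamma(X_0)$ is therefore distributed as a translate of $(1-\eta)\sqrt v\,J\zeta$. By Anderson's inequality, any estimate satisfies
$$\Pr\big(\|\widehat m(X_0)-m_\Gamma(X_0)\|<(1-\eta)^3\sqrt v\ \big|\ X_0,\dots,X_n\big)\le\Pr(|\zeta|<1-\eta)=:\pi_D.$$
Here $\pi_D\to0$. As $\Omega_D$ is independent of the design, the maximal risk is, for large $D$, at least
$$E\big[\|\widehat m(X_0)-m_\Gamma(X_0)\|^2\,\mathbb 1_{\Omega_D}\big]\ge(1-\eta)^6\big(\Pr(\Omega_D)-\pi_D\big)Ev.$$
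Let $D\to\infty$, then $\eta\to0$, and take the supremum over $m$. $\square$

**Proof of Corollary 3.5.** Let $x_1,\dots,x_N$, with $N=e^{\psi_S(h)}$, be the centers of a covering of $S$. Approximating $m$ by one of the $m(x_i)$ on $S$, and by zero elsewhere, gives $e_N^2(m)\le L^2h^{2b}+M^2P(S^c)$. The upper bound follows from (3.3) and (3.4).

For the lower bound we use exponential weights, in the spirit of the partitions of unity employed for Lipschitz extension (see [12]). Put $\beta=h^{-1}\log(2N)$ and define $a(x)\in\mathbb R^{N+1}$ by
$$a_0=e^{-\beta h},\qquad a_i(x)=e^{-\beta\min(d(x,x_i),2h)}-e^{-2\beta h},\quad 1\le i\le N.$$
Write $\delta=d(x,x')$. Then $|a_i(x)-a_i(x')|\le(e^{\beta\delta}-1)(a_i(x)+e^{-2\beta h})$. Since $\sqrt Ne^{-2\beta h}\le a_0\le|a(x)|$, we obtain
$$|a(x)-a(x')|\le2(e^{\beta\delta}-1)|a(x)|.$$
The corresponding unit vectors thus differ by at most $\min\{2,4(e^{\beta\delta}-1)\}\le8(\beta\delta)^b$. Hence
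$$m=\tau\,(a_1,\dots,a_N)/|a|,\qquad\tau=\min\{M,L\beta^{-b}/8\},$$
belongs to $\mathcal M$.

At each point of $S$ some $a_i$ with $i\ge1$ is at least $a_0/2$. So $\|m\|^2\ge\tau^2/5$ on $S$, and $\sum_j\mu_j(m)\ge\tau^2/10$. The kernel $\langle m(x),m(x')\rangle$ lies in $[0,\tau^2]$ and vanishes when $\delta>4h$. Schur's test gives $\mu_1(m)\le\tau^2\phi(4h)$. Therefore
$$\Lambda_m(t)\ge\frac{\tau^2}{10}\,\frac t{t+\tau^2\phi(4h)}\ge\frac1{20}\min\Big\{\tau^2,\frac t{\phi(4h)}\Big\}.$$
Take $t=\sigma^2/n$ and note that $\beta\le(1+\psi_S(h))/h$. $\square$

**Proof of Lemma 3.7.** We use the following standard facts (see [3], Chapter 5). A real Lipschitz function $f$ on $\mathcal F$ belongs to the Gaussian Sobolev space. Its derivative $\partial_hf$ is linear in $h\in\mathcal H$ and is almost everywhere the limit of the difference quotients. If $f=\sum_\alpha c_\alpha H_\alpha$ is its expansion in the normalized Hermite polynomials attached to an orthonormal basis $(h_j)$, then $E(\partial_{h_j}f)^2=\sum_\alpha\alpha_jc_\alpha^2$.

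Apply this to each coordinate of $m$. Fatou's lemma gives $\|\partial_hm\|\le\nu(h)$ almost everywhere. Hence
$$q^2(h)=E\|\partial_hm(X)\|^2$$
defines an element of $\mathcal Q$. Choose a basis $(h_j)$ that diagonalizes $q^2$, and put $\lambda_j=q^2(h_j)$. The Hermite coefficients $c_\alpha\in\ell_2$ of $m$ then satisfy
$$\sum_\alpha\alpha_j\|c_\alpha\|^2=\lambda_j. \tag{A.1}$$
Coordinates with $\lambda_j=0$ do not occur in the expansion, and we discard them.

Let $r>\rho(u)$, so that $\sum_jG_u(\lambda_j/r)\le u$. Set $\theta_j=\log(1+r/\lambda_j)$ and $A=\{\alpha:\sum_j\theta_j\alpha_j\le u\}$. Then
$$\#A\le e^u\prod_j(1-e^{-\theta_j})^{-1}=e^u\prod_j(1+\lambda_j/r)\le e^{2u}.$$
For $\alpha\notin A$ we have $\sum_j\alpha_j\min(\theta_j,u)\ge u$. By (A.1),
$$\sum_{\alpha\notin A}\|c_\alpha\|^2\le\frac1u\sum_j\lambda_j\min(\theta_j,u)\le\frac ru\sum_jG_u(\lambda_j/r)\le r.$$
The sum $\sum_{\alpha\in A}c_\alpha H_\alpha$ takes values in a subspace of dimension at most $k$. Thus $e_k^2(m)\le r$, and we let $r\downarrow\rho(u)$. $\square$

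**Proof of Lemma 3.8.**

*i) Construction of the map.* There are $q\in\mathcal Q$ and $k$ such that the numbers $t_j=\lambda_j(q)/r$, $j\le k$, are positive and satisfy $\sum_{j\le k}G_u(t_j)>u$. Let $h_j$ be corresponding orthonormal eigenvectors. The functionals $l_j=\lambda_j^{1/2}(q)\langle\cdot,h_j\rangle_{\mathcal H}$ satisfy $\sum_jl_j^2\le\nu^2$ on $\mathcal H$. Since $\mathcal H$ is dense in $\mathcal F$, they extend continuously to $\mathcal F$ with the same bound. The variables $l_j(X)/\sqrt r$ are independent with laws $N(0,t_j)$.

The Gaussian kernel is positive definite, so there is a map $m:\mathcal F\to\ell_2$ with
$$\langle m(x),m(x')\rangle=\exp\Big(-\frac1{2r}\sum_{j\le k}l_j^2(x-x')\Big).$$
It has the first two required properties.

*ii) Study of the spectrum.* Under $N(0,t)$, the kernel $e^{-(y-y')^2/2}$ has eigenvalues $N^i/(1+N)^{i+1}$, $i\ge0$, where $N>0$ solves $N(1+N)=t$ (see [22], Section 4.3.1). So the eigenvalues of $C_m$ are the probabilities $p_\alpha$ of a vector $\alpha$ of independent geometric variables, whose means solve $N_j(1+N_j)=t_j$. For this random $\alpha$,
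$$-\log p_\alpha\ge Z:=\sum_jZ_j,\qquad Z_j=\log(1+N_j)+\mathbb 1_{\alpha_j\ge1}\min\{u,\log(1+1/N_j)\}.$$

We claim that $EZ_j\ge G_u(t_j)/4$. In all cases $\log(1+N_j)\ge\frac12\log(1+t_j)$. If $t_j\ge1$, the claim follows from $G_u(t_j)\le2\log(1+t_j)$. If $t_j<1$, it follows from $N_j\le t_j$ and
$$\Pr(\alpha_j\ge1)=t_j/(1+N_j)^2\ge t_j/4.$$

Thus $EZ\ge u/4$. By independence, $\operatorname{Var}Z\le uEZ\le4(EZ)^2$. The Paley–Zygmund inequality now gives
$$\Pr(p_\alpha\le e^{-u/8})\ge\Pr(Z\ge EZ/2)\ge\frac{(EZ)^2}{4EZ^2}\ge\frac1{20},$$
which is the third property. $\square$

**Proof of Corollary 3.9.**

*i) Polynomial Hilbert numbers.* Let $G(t)=\log(1+t)+t\log(1+1/t)$, which is increasing and dominates $G_u$. For every $q\in\mathcal Q$,
$$\sum_jG_u(\lambda_j(q)/r)\le\sum_jG(Cj^{-a}/r)\le(C/r)^{1/a}\int_0^\infty G(y^{-a})\,dy.$$
The integral is finite because $a>1$. So $\rho(u)\le Cu^{-a}$.

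Conversely, take $j=\lceil2u\rceil$ and $q$ with $\lambda_j(q)\ge r:=\lambda_j^*/2$. The sum is then at least $j\log2>u$, so $\rho(u)\ge\lambda_j^*/2$. Hence $\rho(u)\asymp u^{-a}$ as $u\to\infty$, and Theorem 3.6 applies.

*ii) Brownian motion.* Here $\|h\|_{\mathcal H}=\|h'\|_2$. Put $\gamma=\max(1,2/s)$. By (i), it suffices to show that $\lambda_j^*\asymp j^{-1-\gamma}$.

For the lower bound, suppose first that $s\le2$. Divide $[0,1]$ into $j$ equal intervals $I_i$ and set
$$q^2(h)=j^{2-2/s}\sum_i\Big(\int_{I_i}h\Big)^2.$$
Hölder's inequality gives $q^2(h)\le\sum_i\|h\mathbb 1_{I_i}\|_s^2\le\|h\|_s^2$, so $q\in\mathcal Q$. The symmetric tent on $I_i$ with unit $\mathcal H$-norm has integral $j^{-3/2}/4$. On the span of these $j$ tents, $q^2=j^{-1-2/s}\|\cdot\|_{\mathcal H}^2/16$. This proves the lower bound. For $s>2$, use the seminorm built for $s=2$.

For the upper bound use the Schauder basis of $\mathcal H$. It consists of the identity function and, at each level $l\ge0$, of $2^l$ disjoint tents $h_{l,i}$ of width $2^{-l}$ and height at most $2^{-l/2}$. Let $q\in\mathcal Q$, and let $\epsilon_i$ be independent random signs. We have both
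$$\sum_iq^2(h_{l,i})\le\sum_i\|h_{l,i}\|_s^2\le2^{-2l/s}
\quad\text{and}\quad
\sum_iq^2(h_{l,i})=Eq^2\Big(\sum_i\epsilon_ih_{l,i}\Big)\le2^{-l}.$$
There are $2^k$ basis vectors before level $k$. Therefore
$$2^k\lambda_{2^{k+1}}(q)\le\sum_{j>2^k}\lambda_j(q)\le\sum_{l\ge k}2^{-\gamma l}\le2\cdot2^{-\gamma k},$$
which gives the upper bound. $\square$

**Proof of Proposition 3.10.** We take $n$ large.

*i) Construction of the estimate.* Put $k=\lfloor n^{1/4}\rfloor$ and $\Pi=\Pi_k$. By (H4), the law $P'$ of $\Pi X$ is a nondegenerate Gaussian measure on the range of $\Pi$. Let $\widehat P$ be the centered Gaussian law whose covariance is the empirical second moment of the $\Pi X_i$ in the second half of the sample. We round this covariance to a rational matrix, at a cost of at most $1/n$ in total variation. Then $\widehat P$ takes countably many values, and all later choices are measurable.

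The total variation distance between $N(0,\Sigma)$ and $N(0,\widehat\Sigma)$ is at most $\frac32\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_{\rm HS}$ (see [6]). So the distance $\delta$ between $P'$ and $\widehat P$ satisfies $E\delta\le Ck/\sqrt n\le Cn^{-1/4}$.

Let $\widehat\Lambda$ be the function $\Lambda$ of the law $\widehat P$. Let $T$ satisfy (3.5) for $\widehat P$ and $t=(\sigma^2+M^2)/n'$. Define $\widehat m(x)$ as the projection on the ball of radius $M$ of
$$\frac1{n'}\sum_{i=1}^{n'}T(\Pi x,\Pi X_i)Y_i.$$

*ii) Study of the risk.* Work conditionally on $\widehat P$. By maximal coupling with independent randomization, construct i.i.d. pairs $(X_i,\widehat X_i)$, $0\le i\le n'$, such that $\widehat X_i$ has law $\widehat P$ and $\Pr(\widehat X_i\ne\Pi X_i)=\delta$. Put $\Delta_i=m(X_i)-m(\widehat X_i)$. Then
$$\eta:=E\|\Delta_0\|^2\le L^2E\nu^{2b}(X-\Pi X)+4M^2\delta.$$
Replacing every $\Pi X_i$ by $\widehat X_i$ changes the risk by at most $4M^2(n'+1)\delta$. After this replacement we drop the projection on the ball, which can only increase the error. The error is then the sum of three terms.

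* The first is the error of (3.6) for the design $(\widehat X_i)$ and the responses $m(\widehat X_i)+\varepsilon_i$. Its mean square is at most $\widehat\Lambda(t)$.
* The second is $n'^{-1}\sum_iT(\widehat X_0,\widehat X_i)\Delta_i$. Bounding its mean given $\widehat X_0$ by Cauchy–Schwarz, and its variance by means of $\|\Delta_i\|\le2M$, gives a mean square of at most $\|T\|^2(\eta+4M^2/n')$. Since $t\|T\|^2\le\widehat\Lambda(t)\le M^2$, this is at most $n'\eta+4\widehat\Lambda(t)$.
* The third is $-\Delta_0$, with mean square $\eta$.

The mean squared distance from $m(\widehat X_0)$ to any subspace is at most twice that from $m(X_0)$, plus $2\eta$. The bound on $\eta$ is uniform over $\mathcal M$, so (3.3) gives
$$\widehat\Lambda(t)\le4\Lambda(t)+C(k^{-\kappa b}+\delta).$$
Averaging over $\widehat P$, the risk is at most
$$C\big\{\Lambda(t)+n'n^{-\min(\kappa b,1)/4}\big\}\le C\big\{\Lambda(\sigma^2/n')+1/n'\big\}.$$
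Constant maps show that $1/n'\le C\Lambda(\sigma^2/n')$. Theorem 3.4 completes the proof. $\square$
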